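# Which Tri-Factorization Do Multiplicative Updates Return? The Exact Size of the Path Test in Non-negative Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tri-factorized non-negative regression writes a coefficient matrix as $X_1\Theta X_2$ and tests each entry of $\Theta$, called a path, with a Wald statistic that treats the estimated bases as known. In published simulations with re-estimated bases, this test almost never rejects a true null. The loss does not determine the statistic, however, because a path can be absorbed into either basis. Its value is chosen by the algorithm. We determine this choice when the true $\Theta$ is diagonal. The multiplicative updates approximately conserve a weighted geometric mean, and with soft clusters this makes them return, to first order, the *largest* path compatible with the best fit. We then find the worst-case asymptotic size of the level-$\alpha$ test exactly, for two groups on each side and with the algorithm run to convergence. Suppose the tested groups have $m$ and $k$ anchor variables. If the covariates follow a factor model, the size is $\alpha\,2^{2-m-k}$ for hard clusters and $2^{-\min(m,k)}$ for soft clusters. For unrestricted covariates the two values are $1/2$ and $1$.

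## 1 Introduction

Satoh and Tokuda (2026) co-cluster two blocks of variables through the regression

$$Y_1\approx X_1\Theta X_2Y_2 ,$$

in which all three factors are non-negative. The columns of $X_1$ describe groups of responses, the rows of $X_2$ describe groups of covariates, and the path $\theta_{qr}$ links covariate group $r$ to response group $q$. They fit the factors by the multiplicative updates of Lee and Seung (2001) and test $\theta_{qr}=0$ conditionally on the fitted bases. With re-estimated bases, their simulated rejection rates at true zeros are at most $0.0014$ at nominal level $0.05$. They restrict this finding to the settings examined and leave general validity open.

There is a question that comes before validity. Since $X_1\Theta X_2=(X_1\Theta)\,I\,X_2$, every fit with a square $\Theta$ has an equally good version with no off-diagonal path. *Which of the equally good values of a path does the algorithm report, and what is the size of the test applied to that value?*

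Four lines of work bear on this question.

- **(i) Identifiability.** Saha, Barbarino and Gillis (2025) prove that an exact tri-factorization is unique among separable ones, and extend this through volume minimization. Satoh and Tokuda (2026, Appendix) also give a separability result. The updates impose neither separability nor a volume criterion.
- **(ii) Constrained asymptotics.** Chernoff (1954) and Geyer (1994) describe constrained estimators through projections of a Gaussian vector onto a cone. Here this gives the law of the product, but not its division among the factors. The singularity analysis of Hayashi, Maeda and Esaki (2026) concerns Bayesian learning at strictly positive factorizations.
- **(iii) Stability of multiplicative updates.** Lin (2007) and Badeau, Bertin and Vincent (2010) study stationarity and stability, which do not decide between minimizers.
- **(iv) Implicit bias.** Gunasekar et al. (2018) identify the solution selected by mirror descent in linear models. Marcotte, Gribonval and Peyré (2024) find conservation laws of continuous mirror flows for two-factor non-negative factorization.

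The last line is closest to our method, and from it we take the idea of locating a solution through a conserved quantity. Our setting has three factors, discrete alternating steps, and a target on the boundary. The conserved quantity must also be controlled long enough to resolve sampling error.

Our contributions are as follows.

1. We prove a **geometric-mean law** for the updates (Proposition 1). For soft clusters it yields the **limit distribution of the computed path**, which is the same for all admissible starts (Theorem 1).
2. We obtain the **exact worst-case size** of the test in four model classes (Theorem 2 and Table 1). With hard clusters and a factor design, each additional anchor halves the size. With soft clusters the worst case does not depend on $\alpha$.
3. We give an **explicit example** with four responses and four covariates in which the nominal $5\%$ test has limiting size above $32\%$, and a simple valid replacement.

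**Table 1.** Supremum of the limiting rejection probability at a true zero path, for two groups on each side and $0<\alpha<1/2$. The tested response and covariate groups have $m$ and $k$ anchors.

| | Hard clusters | Soft clusters allowed |
|---|:---:|:---:|
| Factor design | $\alpha\,2^{2-m-k}$ | $2^{-\min(m,k)}$ |
| Arbitrary design | $1/2$ | $1$ |

Section 2 sets out the model and its local geometry. Section 3 analyses the updates, Section 4 derives the sizes, and Section 5 concludes. Appendix A treats the limit of infinitely many sweeps.

## 2 Model and its local geometry

### 2.1 The model

Let $Y_1=M^\circ Y_2+\mathcal E$, where $Y_1$ is $P_1\times N$ and $Y_2$ is $P_2\times N$. The dimensions $P_1,P_2$ are fixed and $N\to\infty$. The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The covariates are deterministic, bounded and non-negative. We assume that $S_N=Y_2Y_2^\top/N$ converges to a positive definite matrix $S$ with positive entries.

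There are $Q\ge2$ groups on each side. A parameter $\xi=(X_1,\Theta,X_2)$ is *normalized* if the columns of $X_1$ and the rows of $X_2$ sum to one. Put $M(\xi)=X_1\Theta X_2$. The true parameter is non-negative and normalized, with

$$\xi^\circ=(U,\Delta,V),\qquad \Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_Q),\quad \Delta_q>0,\qquad M^\circ=U\Delta V .$$

Each variable is assumed to be either an *anchor*, with exactly one positive loading, or *mixed*, with all loadings positive. For $Q=2$ this excludes only variables with no loading at all. Let $I_q$ and $J_r$ be the sets of anchors of response group $q$ and covariate group $r$, all assumed non-empty. Write $u_i$ and $v_j$ for the positive loadings of the anchors.

The model is *hard* if it has no mixed variable. It is *soft* if it has at least one mixed response and at least one mixed covariate.

Put $\epsilon=N^{-1/2}$ and $\langle G,H\rangle_S=\operatorname{tr}(GSH^\top)$. Write the ordinary least-squares estimate as $\tilde M=M^\circ+\epsilon Z_N$. By the central limit theorem $Z_N\Rightarrow Z$, a centred Gaussian matrix with $\operatorname{Cov}(Z_{ij},Z_{i'j'})=\sigma^2\delta_{ii'}(S^{-1})_{jj'}$. Up to an additive constant and a factor $2N$, the residual sum of squares is

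$$f(\xi)=\tfrac12\|M(\xi)-\tilde M\|_{S_N}^2 .$$

### 2.2 The tangent cone and the largest path

The zeros of $M^\circ$ form the *blocks* $I_q\times J_r$, $q\ne r$. On these blocks put $h_{ij}(H)=H_{ij}/(u_iv_j)$. Let $\mathcal T$ be the space of matrices of the form $GV+UG'$, and let

$$\mathcal C=\{H\in\mathcal T:\ h_{ij}(H)\ge0\text{ on every block}\}.$$

Let $H^*=H^*(Z)$ be the projection of $Z$ onto $\mathcal C$ in $\langle\cdot,\cdot\rangle_S$, and define

$$T_{qr}(Z)=\min_{i\in I_q,\ j\in J_r}h_{ij}(H^*).\tag{1}$$

Index the coordinates of $\xi$ by $\nu$, and call a coordinate *null* if it vanishes at $\xi^\circ$. Up to constant factors, the null coordinates belonging to block $(q,r)$ are

$$a_{ir}=\frac{\Delta_r(X_1)_{ir}}{u_i}\ \ (i\in I_q),\qquad \theta_{qr},\qquad b_{qj}=\frac{\Delta_q(X_2)_{qj}}{v_j}\ \ (j\in J_r).$$

Let $L$ be the derivative of $M$ at $\xi^\circ$, and let $L_\nu=\partial M/\partial\xi_\nu$ at that point. On block $(q,r)$,

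$$h_{ij}\bigl(L(\xi-\xi^\circ)\bigr)=a_{ir}+\theta_{qr}+b_{qj}.\tag{2}$$

To first order, therefore, the fit $M^\circ+\epsilon H^*$ is compatible with every path in $[0,\epsilon T_{qr}]$.

Call a direction $x$ *normalized* if $\xi^\circ+x$ is normalized. Let $\mathcal K$ be the cone of normalized directions whose null coordinates are non-negative.

**Lemma 1.** *(i) If a normalized direction $x$ has zero null coordinates and $Lx=0$, then $x=0$.*

*(ii) We have $L\mathcal K=\mathcal C$, and $\|Lx\|\ge c\|x\|$ on $\mathcal K$ for some $c>0$. Hence $\|\xi-\xi^\circ\|\le C\|M(\xi)-M^\circ\|$ for all non-negative normalized $\xi$ near $\xi^\circ$.*

*Proof.* (i) Write $x=(\dot X_1,\dot\Theta,\dot X_2)$. A row $i\in I_q$ of the equation $Lx=0$ shows that row $q$ of $\dot X_2$ is proportional to row $q$ of $V$. It sums to zero, so it vanishes. By symmetry $\dot X_1=0$. Then $\dot\Theta=0$, since $U$ and $V$ have rank $Q$.

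(ii) Equation (2) gives $L\mathcal K\subseteq\mathcal C$. Conversely, write $H\in\mathcal C$ as $Lx$. For any $Q\times Q$ matrices $R,R'$, the direction $(UR,\,-R\Delta-\Delta R',\,R'V)$ lies in $\ker L$. Add it to $x$, choosing the off-diagonal entries of $R,R'$ so that $\min_ia_{ir}=\min_jb_{qj}=0$ in each block. Then (2) gives $\theta_{qr}\ge0$. The diagonal entries of $R,R'$ can now restore the normalization without changing any null coordinate.

If $x\in\mathcal K$ and $Lx=0$, then (2) and (i) give $x=0$. Compactness gives the lower bound, and Taylor expansion gives the last claim. $\square$

## 3 The path selected by the multiplicative updates

### 3.1 The updates and their limit

Put $g_\nu=\partial f/\partial\xi_\nu$ and $d_\nu=\langle M,\partial M/\partial\xi_\nu\rangle_{S_N}$. The updates of Satoh and Tokuda (2026, Algorithm 1), without the numerical offset in the denominator, are

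$$\xi_\nu\leftarrow\xi_\nu\,(1-g_\nu/d_\nu).\tag{3}$$

One *sweep* applies (3) to $X_1$, then to $\Theta$, then to $X_2$. After its update each basis is normalized, and the scale is moved into $\Theta$.

A start is *admissible* if it is strictly positive and normalized, and if the noise-free iteration ($\tilde M=M^\circ$, $S_N=S$) converges from it to $\xi^\circ$. The proof of Lemma 2 shows that every positive normalized point near $\xi^\circ$ is admissible.

Fix a sequence $n_N$ with $n_N/(\sqrt N\log N)\to\infty$. Let $\hat\xi$ be the iterate after $\hat n\ge n_N$ sweeps from an admissible start, where $\hat n$ may depend on the data. For $Q\ge3$ we require $\hat n\le KN$ for some fixed $K$. For $Q=2$ there is no upper restriction, and $\hat n=\infty$ denotes the limit of the iterates. Appendix A shows that this limit exists with probability tending to one.

**Theorem 1.** *We have $\hat\xi-\xi^\circ=O_P(\epsilon)$ and $\sqrt N\,(M(\hat\xi)-M^\circ)=H^*(Z_N)+o_P(1)$. For $q\ne r$ the following hold.*

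*(a) In every model, $\sqrt N\,\hat\theta_{qr}\le T_{qr}(Z_N)+o_P(1)$.*

*(b) In a soft model, $\sqrt N\,\hat\theta_{qr}=T_{qr}(Z_N)+o_P(1)$ for every admissible start.*

*(c) In every model and for every $\gamma>0$, some admissible start gives*

$$\limsup_N P\{\sqrt N\,\hat\theta_{qr}<T_{qr}(Z_N)-\gamma\}\le\gamma .$$

### 3.2 Estimates along the trajectory

In the rest of this section, inner products of $P_1\times P_2$ matrices use $S_N$. Write $\xi(n)$, $M(n)$, $g(n)$ and $f_n$ for the values after $n$ sweeps. Set

$$\delta_n=f_n-f_{n+1},\qquad \rho_n=\sqrt{f_n}+\epsilon,\qquad e_n=\rho_n^2+\sqrt{\delta_n},\qquad t_\nu(n)=\log\frac{\xi_\nu(n+1)}{\xi_\nu(n)} .$$

The numbers $d^\circ_\nu=\langle M^\circ,L_\nu\rangle$ are bounded away from zero for large $N$. Indeed, $L_\nu$ is non-negative and non-zero, $M^\circ$ has no zero row, and $S$ has positive entries.

**Lemma 2.** *There is an $\eta>0$ such that, for each $K$, the following holds for large $N$ whenever $\|Z_N\|\le K$. From every positive normalized start within distance $\eta$ of $\xi^\circ$, the iterates remain positive, $f_n$ is non-increasing, and*

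$$\|\xi(n)-\xi^\circ\|+\|g(n)\|\le C\rho_n,\qquad \rho_n\le C\Bigl(\frac1{n+1}+\epsilon\Bigr),\tag{4}$$

$$\sum_\nu\xi_\nu(n)g_\nu(n)^2\le C\delta_n,\qquad |t_\nu(n)|\le C\bigl(|g_\nu(n)|+\sqrt{\delta_n}\bigr),\tag{5}$$

$$d_\nu^\circ\,t_\nu(n)=-\langle M(n)-\tilde M,L_\nu\rangle+O(e_n),\qquad \sum_{n\le KN}e_n\le C.\tag{6}$$

*The non-null coordinates stay bounded away from zero. All constants depend only on the model and on $K$.*

*Proof. Descent and confinement.* As a function of one factor, $f$ is quadratic. Its Hessian has non-negative entries and maps that factor to $(d_\nu)$. It is therefore dominated by $\operatorname{diag}(d_\nu/\xi_\nu)$ in the positive semidefinite order (Lee and Seung 2001). Updating the factor thus lowers $f$ by at least $\frac12\sum\xi_\nu g_\nu^2/d_\nu$. Normalization leaves $f$ unchanged.

Take $N$ so large that $K\epsilon\le\eta$. Descent keeps $\|M-M^\circ\|\le C\eta$. Near $\xi^\circ$, one update moves $\xi$ by at most $C\|g\|\le C\eta$. For small $\eta$, the new point is therefore in the neighbourhood of Lemma 1, which bounds its distance from $\xi^\circ$ by a fixed multiple of $\eta$. By induction this bound holds throughout, and all multipliers in (3) lie in $[1/2,2]$. Lemma 1 also gives the first part of (4).

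*One sweep.* By the descent bound, each update has length $O(\sqrt{\delta_n})$, and each normalizing factor is $1+O(\sqrt{\delta_n})$. The gradients at the intermediate points of a sweep consequently differ from $g(n)$ by $O(\sqrt{\delta_n})$. Coordinates change only by bounded factors within a sweep, and (5) follows. The first part of (6) follows by taking logarithms in (3) and using

$$d_\nu=d^\circ_\nu+O(\rho_n),\qquad g_\nu(n)=\langle M(n)-\tilde M,L_\nu\rangle+O(\rho_n^2).$$

*Rate.* Suppose $f_n>4f(\xi^\circ)$. Then $\|\xi(n)-\xi^\circ\|\le C\sqrt{f_n}$, with $C$ independent of $K$. Since the loss is convex in $M$, for small $\eta$ we have

$$g(n)^\top(\xi(n)-\xi^\circ)=\langle M(n)-\tilde M,M(n)-M^\circ\rangle+O(f_n^{3/2})\ge f_n/2 .$$

The Cauchy–Schwarz inequality and (5) give

$$\frac{f_n^2}{4}\le C\delta_n\sum_\nu\frac{(\xi_\nu(n)-\xi^\circ_\nu)^2}{\xi_\nu(n)}\le C\delta_n\sqrt{f_n},$$

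because a null coordinate contributes just $\xi_\nu(n)$ to the sum. Hence $\delta_n\ge cf_n^{3/2}$. So $f_n^{-1/2}$ grows by at least $c/2$ per sweep until $f_n\le4f(\xi^\circ)=O(\epsilon^2)$. This proves (4). In the noise-free case the same argument gives $f_n\to0$, and hence $\xi(n)\to\xi^\circ$.

*Summability.* By (4), $\sum_{n\le KN}\rho_n^2\le C$. Moreover,

$$\sum_{2^l\le n<2^{l+1}}\sqrt{\delta_n}\le 2^{l/2}\sqrt{f_{2^l}}\le C(2^{-l/2}+2^{l/2}\epsilon).$$

The sum of these bounds over $2^l\le KN$ is bounded. $\square$

### 3.3 A geometric-mean law

**Proposition 1.** *In the setting of Lemma 2, fix $q\ne r$. There are weights $w_i$, $i\in I_q$, with positive limits as $N\to\infty$, such that for all $n\le KN$*

$$C^{-1}\,\frac{\theta_{qr}(n)}{\theta_{qr}(0)}\le\prod_{i\in I_q}\Bigl(\frac{a_{ir}(n)}{a_{ir}(0)}\Bigr)^{w_i}\le C\,\frac{\theta_{qr}(n)}{\theta_{qr}(0)} .\tag{7}$$

*Their sum $\omega$ equals $1$ if there is no mixed response, and has a limit below $1$ otherwise. The analogous statement holds for the $b_{qj}$ and the covariates.*

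*Proof.* The derivatives satisfy the linear relation

$$L_{\theta_{qr}}=U_{\cdot q}V_{r\cdot}=\sum_i\frac{U_{iq}}{\Delta_r}\,L_{(X_1)_{ir}} .$$

For every response $i$, put $w_i=U_{iq}\,d^\circ_{(X_1)_{ir}}/(\Delta_r\,d^\circ_{\theta_{qr}})$. Pairing the relation with $M^\circ$ gives $\sum_iw_i=1$. Pairing it with $M(n)-\tilde M$ and using (6) gives

$$t_{\theta_{qr}}(n)=\sum_iw_i\,t_{(X_1)_{ir}}(n)+O(e_n).$$

Now sum over sweeps. The total error is bounded by (6). Anchors of other groups have weight zero. A mixed response has positive limiting weight, but its terms telescope to a bounded quantity, since $(X_1)_{ir}$ is non-null. What remains is (7). $\square$

In particular,

$$\min_{i\in I_q}a_{ir}(n)\le\max_{i\in I_q}a_{ir}(0)\,\Bigl\{C\,\frac{\theta_{qr}(n)}{\theta_{qr}(0)}\Bigr\}^{1/\omega}.\tag{8}$$

A single mixed response makes the exponent exceed one. The smallest cross-loading then vanishes faster than the path.

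### 3.4 Proof of Theorem 1

By Skorokhod's representation we may argue along a sequence $Z_N\to Z$. We may also assume $n_N\le N$ and $K\ge1$. By admissibility and continuity, a fixed number of sweeps brings the iteration into the ball of Lemma 2, with all coordinates bounded away from zero uniformly in $N$. We restart the count there.

We first show that the fit becomes optimal, using the entropy potential of mirror descent (Beck and Teboulle 2003). Let $H_N$ be the $S_N$-projection of $Z_N$ onto $\mathcal C$, so that $H_N\to H^*$. By Lemma 1 there is a non-negative normalized $\xi^*=\xi^\circ+O(\epsilon)$ with $L(\xi^*-\xi^\circ)=\epsilon H_N$. Put

$$H(n)=\epsilon^{-1}L(\xi(n)-\xi^\circ)\in\mathcal C,\qquad f^*=\tfrac12\epsilon^2\|H_N-Z_N\|^2,\qquad n_0=\lceil\sqrt N\rceil .$$

For $n\ge n_0$, (4) gives $\xi(n)-\xi^\circ=O(\epsilon)$ and $M(n)=M^\circ+\epsilon H(n)+O(\epsilon^2)$. The projection inequality then yields

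$$f_n-f^*\ge\tfrac12\epsilon^2\|H(n)-H_N\|^2-C\epsilon^3.\tag{9}$$

Define, with $0\log0=0$,

$$\Psi_n=\sum_\nu d_\nu^\circ\Bigl\{\xi_\nu(n)-\xi_\nu^*+\xi_\nu^*\log\frac{\xi^*_\nu}{\xi_\nu(n)}\Bigr\}\ge0 .$$

For $n\ge n_0$, (5) gives $\sum_\nu\xi_\nu t_\nu^2\le C\delta_n\le C\epsilon e_n$. Using (6) and $e_n\ge\epsilon^2$, we obtain

$$\begin{aligned}\Psi_{n+1}-\Psi_n&=\sum_\nu d^\circ_\nu\,(\xi_\nu(n)-\xi^*_\nu)\,t_\nu(n)+O(\epsilon e_n)\\&=-\epsilon^2\langle H(n)-Z_N,\,H(n)-H_N\rangle+O(\epsilon e_n)\\&\le-(f_n-f^*)+C\epsilon e_n .\end{aligned}$$

By (4) and (5), $|\log\xi_\nu(n_0)|\le C+C\sum_{n<n_0}\rho_n\le C\log N$. Hence $\Psi_{n_0}\le C\epsilon\log N$. Summing from $n_0$ to $n_N-1$ and using monotonicity gives

$$(n_N-n_0)(f_{n_N}-f^*)\le C\epsilon\log N .$$

Thus $f_n-f^*\le o(\epsilon^2)$ for all $n\ge n_N$. By (9),

$$\sup_{n\ge n_N}\|H(n)-H^*\|\to0.\tag{10}$$

This proves the claim about $M(\hat\xi)$. Taking the minimum in (2) gives, uniformly in $n\ge n_N$,

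$$\min_ia_{ir}(n)+\theta_{qr}(n)+\min_jb_{qj}(n)=\epsilon\,T_{qr}(Z)+o(\epsilon),\tag{11}$$

which proves (a).

Now let $n_N\le n\le KN$. In a soft model, (8) and $\theta_{qr}(n)=O(\epsilon)$ give $\min_ia_{ir}(n)=O(\epsilon^{1/\omega})=o(\epsilon)$. The same holds for $\min_jb_{qj}(n)$, and (b) follows.

For (c), enlarge $K$ so that $P(\|Z\|\ge K)\le\gamma$. Choose a start in the ball of Lemma 2 whose coordinates $a_{ir}$ and $b_{qj}$ are all at most $\gamma'\theta_{qr}(0)$. For large $N$ the braces in (8) contain a number below one. Both minima in (11) are then at most $C\gamma'\epsilon$, where $C$ does not depend on the start. It suffices to take $\gamma'$ small.

For $Q=2$, Proposition 2 in Appendix A extends (b) and (c) to all $n_N\le n\le\infty$. $\square$

**Remark 1.** Part (a) used only Lemma 1, (9) and near-optimality. It therefore holds for any consistent non-negative normalized estimator whose loss is within $o_P(1/N)$ of the minimum, however it is computed. So do the upper bounds of the next section.

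## 4 Size of the conditional test

### 4.1 The four sizes

Let $z_n=\hat X_2y_{2,n}$ be the score vector of individual $n$, and let $r_n$ be its residual. Up to a factor $N/(N-1)$, the sandwich variance of $\operatorname{vec}\hat\Theta$ is

$$\mathcal I^{-1}\Bigl(\sum_nz_nz_n^\top\otimes\hat X_1^\top r_nr_n^\top\hat X_1\Bigr)\mathcal I^{-1},\qquad \mathcal I=\sum_nz_nz_n^\top\otimes\hat X_1^\top\hat X_1 .$$

The test rejects when $\hat\theta_{qr}/\mathrm{SE}>z_\alpha$. Here $\bar\Phi(z_\alpha)=\alpha\in(0,1/2)$, and $\bar\Phi$ is the upper tail of the standard normal law.

We call $S$ a *factor design* if

$$S=\tau^2I+V^\top\Omega V,\qquad \tau>0,\quad\Omega\succeq0 .$$

This is the second moment of covariates that consist of group factors with loadings $V$ plus uncorrelated noise of equal variance.

**Theorem 2.** *Let $Q=2$, and fix $m=|I_1|\ge1$ and $k=|J_2|\ge1$. Consider the supremum of $\limsup_NP(\hat\theta_{12}/\mathrm{SE}>z_\alpha)$ over admissible starts and over a class of models, with the numbers of other variables unrestricted. This supremum equals*

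*(a) $\alpha\,2^{2-m-k}$ over hard models with a factor design;*

*(b) $2^{-\min(m,k)}$ over all models with a factor design;*

*(c) $1/2$ over hard models;*

*(d) $1$ over all models.*

*In (b) and (d) it is approached by soft models, whose limiting rejection probability does not depend on the admissible start.*

*For any $Q$, the upper bound in (a) holds for the path $(q,r)$, with $m=|I_q|$ and $k=|J_r|$, provided $(VSV^\top)^{-1}$ has non-positive off-diagonal entries.*

By (b), the test controls its level over all factor designs exactly when both groups have at least $\log_2(1/\alpha)$ anchors. At the $5\%$ level, five anchors in each group suffice and four do not.

### 4.2 Reduction to a Gaussian problem

Put

$$A=(U^\top U)^{-1},\qquad B=(VV^\top)^{-1},\qquad F=(VSV^\top)^{-1},\qquad s^2=A_{qq}F_{rr}.$$

Consistency and the law of large numbers give $N\,\mathrm{SE}^2\to\sigma^2s^2$ in probability. The function $T_{qr}$ is positively homogeneous. We may therefore take $\sigma=1$, and $T_{qr}(Z)$ has no atom on $(0,\infty)$. By Theorem 1, the supremum over starts of the limiting rejection probability is

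$$\pi=P\{T_{qr}(Z)>z_\alpha s\}.$$

In a soft model every admissible start attains this value.

Let $\Pi_U=UAU^\top$ and $W=V^\top FV$. The $S$-projection of $Z$ onto $\mathcal T$ is $\Pi_UZ+(I-\Pi_U)ZSW$. Write $\tilde h_{ij}$ for its image under $h_{ij}$, and $\tilde T_{qr}$ for the minimum of $\tilde h_{ij}$ on block $(q,r)$.

The two summands of the projection are independent. Hence, for $(i,j)$ in block $(q,r)$ and $(i',j')$ in block $(q',r')$, the covariance of $\tilde h$ is

$$\Gamma_{ij,i'j'}=\frac{\delta_{ii'}F_{rr'}}{u_i^2}+A_{qq'}\,\frac{(S^{-1}-W)_{jj'}}{v_jv_{j'}} .\tag{12}$$

In a factor design, $S$ preserves the row space of $V$ and equals $\tau^2I$ on its orthogonal complement. Thus $S^{-1}-W=\tau^{-2}(I-V^\top BV)$, and

$$\Gamma_{ij,i'j'}=\frac{\delta_{ii'}F_{rr'}}{u_i^2}+\frac{A_{qq'}}{\tau^2}\Bigl(\frac{\delta_{jj'}}{v_j^2}-B_{rr'}\Bigr).\tag{13}$$

Within block $(q,r)$ this reads

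$$\frac{\Gamma_{ij,i'j'}}{s^2}=\frac{\delta_{ii'}}{\ell_i}+\kappa\Bigl(\frac{\delta_{jj'}}{\ell'_j}-1\Bigr).\tag{14}$$

Here $\ell_i=u_i^2A_{qq}$ and $\ell_j'=v_j^2B_{rr}$ are the leverages of the anchors, and $\kappa=B_{rr}/(\tau^2F_{rr})$. We have $\kappa\ge1$ because $VSV^\top\succeq\tau^2VV^\top$.

Below, $x_\pm=\max(\pm x,0)$.

**Lemma 3.** *(i) If all covariances between block $(q,r)$ and the other blocks are non-positive, then $T_{qr}\le(\tilde T_{qr})_+$.*

*(ii) Let $Q=2$, and let $\lambda'\ge0$ be a Lagrange multiplier for the projection in which only block $(2,1)$ is constrained. Then*

$$T_{12}=\Bigl(\min_{I_1\times J_2}(\tilde h+\Gamma\lambda')_{ij}\Bigr)_+ .$$

*Proof.* The matrix $Z$ is standard Gaussian for $\langle\cdot,\cdot\rangle_S$, so $\Gamma$ is the Gram matrix of the functionals $h_{ij}$ on $\mathcal T$. The optimality conditions give $h(H^*)=\tilde h+\Gamma\lambda$, where $\lambda\ge0$ is supported on the zeros of $h(H^*)$. If $T_{qr}>0$, then $\lambda$ vanishes on block $(q,r)$, which proves (i).

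For (ii), the relaxed projection equals $H^*$ whenever it is feasible. It also equals $H^*$ whenever $T_{12}>0$, since the omitted constraints are then inactive. $\square$

We use two classical inequalities.

- **Slepian (1962).** If $d$ centred jointly Gaussian variables have non-positive covariances, then they are all positive with probability at most $2^{-d}$.
- **The geometric Brascamp–Lieb inequality (Ball 1989).** Let $n_l$ be unit vectors and $c_l>0$ weights with $\sum_lc_ln_ln_l^\top=I_d$. Then, for integrable $\varphi_l\ge0$,
$$\int_{\mathbb R^d}\prod_l\varphi_l(n_l^\top x)^{c_l}\,dx\le\prod_l\Bigl(\int\varphi_l\Bigr)^{c_l}.$$

The second inequality implies that a standard Gaussian vector on a $d$-dimensional subspace has all its ambient coordinates positive with probability at most $2^{-d}$. To see this, let $\sqrt{c_l}\,n_l$ be the non-zero projections of the coordinate vectors onto the subspace. Let each $\varphi_l$ be the normal density restricted to $(0,\infty)$, and note that $\sum_lc_l=d$.

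### 4.3 Proof of Theorem 2

Throughout, $\zeta,\zeta_1,\zeta_2,\dots$ are independent standard normal variables.

For the lower bounds in (a) and (b), take $\tau=1$ and $\Omega=I+\mu^2\mathbf 1\mathbf 1^\top$. This design is realized by cycling through the vectors $V^\top(\mu\mathbf 1+x)+x'$, where $x$ and $x'$ range over all sign vectors. These vectors are positive for large $\mu$. We have

$$F^{-1}=VV^\top+(VV^\top)^2+\mu^2(VV^\top\mathbf 1)(VV^\top\mathbf 1)^\top .$$

If $VV^\top$ tends to a non-singular limit, then $VV^\top\mathbf 1$ tends to a positive vector. The diagonal of $F$ then stays between two positive constants, uniformly in $\mu$.

**(a)** In a hard model $A$ and $B$ are diagonal. By (13), the covariance between entries of distinct blocks is $\delta_{ii'}F_{rr'}/u_i^2$. This is zero for $Q=2$, and non-positive under the stated condition for general $Q$. So Lemma 3(i) applies.

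The leverages satisfy $\sum_i\ell_i=\sum_j\ell'_j=1$. By (14) we can write

$$\tilde h_{ij}/s=\zeta+\phi_i+\sqrt\kappa\,\psi_j ,$$

where $\zeta,\phi,\psi$ are independent centred Gaussians with

$$\operatorname{Cov}(\phi_i,\phi_{i'})=\delta_{ii'}/\ell_i-1,\qquad \operatorname{Cov}(\psi_j,\psi_{j'})=\delta_{jj'}/\ell'_j-1 .$$

Since $\sum\ell_i\phi_i=\sum\ell'_j\psi_j=0$, both $\min\phi$ and $\min\psi$ are non-positive. Put $D=-\min\phi-\min\psi\ge0$. As $\kappa\ge1$, we have $\tilde T_{qr}/s\le\zeta-D$. Log-concavity of $\bar\Phi$ gives $\bar\Phi(z_\alpha+D)\le2\alpha\,\bar\Phi(D)$, and so

$$\pi\le2\alpha\,P(\zeta>D)=2\alpha\,P\{\zeta+\phi_i+\psi_j>0\text{ for all }i,j\}.$$

Let $P$ and $P'$ be the rank-one projectors onto the unit vectors $(\sqrt{\ell_i})$ and $(\sqrt{\ell'_j})$. The array $\sqrt{\ell_i\ell'_j}\,(\zeta+\phi_i+\psi_j)$ has covariance

$$I\otimes P'+P\otimes I-P\otimes P' ,$$

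which is an orthogonal projector of rank $m+k-1$. The last probability is therefore at most $2^{1-m-k}$. This proves the upper bound.

For $Q=2$, Lemma 3(ii) gives $T_{12}=(\tilde T_{12})_+$. Let all loadings but one in $I_1$, and all but one in $J_2$, tend to zero. Then $\kappa$ stays bounded. We may write $\phi_i=\zeta_i/\sqrt{\ell_i}-\sum_{i'}\sqrt{\ell_{i'}}\zeta_{i'}$. The coordinate of the dominant anchor tends to zero. The other $m-1$ coordinates tend to $\pm\infty$ with independent fair signs. The same holds for $\psi$. Hence $\pi\to\alpha\,2^{-(m-1)}2^{-(k-1)}$.

**(b)** For $Q=2$ we have $A_{12}\le0$ and $B_{12}\le0$. By (13), the covariance between the two blocks is $-A_{12}B_{12}/\tau^2\le0$, so Lemma 3(i) applies. Choose $\min(m,k)$ entries of block $(1,2)$ in distinct rows and distinct columns. By (14) their covariances are negative. Slepian's inequality gives

$$\pi\le P(\tilde T_{12}>0)\le2^{-\min(m,k)} .$$

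For sharpness, take $|I_2|=|J_1|=1$ and one mixed variable on each side. If $m\le k$, set $u_i=t$ on $I_1$. If $k<m$, set $v_j=t$ on $J_2$. Let $t\to0$, with the mixed variable carrying the remaining mass of that group and all other loadings fixed.

Both $U^\top U$ and $VV^\top$ have non-singular limits. Hence $s$ and the covariance between the blocks stay bounded. The variance of the single entry of block $(2,1)$ stays between two positive constants. Lemma 3(ii) therefore gives $T_{12}=(\tilde T_{12}+O_P(1))_+$.

By (13), $t\,\tilde T_{12}$ converges in law to a positive multiple of the minimum of $\min(m,k)$ independent standard normals. Thus $\pi\to2^{-\min(m,k)}$.

**Designs for (c) and (d).** Choose a covariate $j_*$ with $V_{1j_*}\ne V_{2j_*}$. Let $G$ be a matrix with $P_2$ rows, zero column sums and a zero row $j_*$. Put

$$E_t=(4P_2I+tGG^\top)^{-1},\qquad S=\mathbf 1\mathbf 1^\top+E_t .$$

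This design is realized by cycling through the positive vectors $\mathbf 1\pm\sqrt{P_2}\,E_t^{1/2}x$, where $x$ ranges over the coordinate vectors. Since $G^\top\mathbf 1=0$, the matrix $S^{-1}-tGG^\top$ does not depend on $t$.

As $t\to\infty$, $S$ tends to a matrix whose kernel is the range of $G$. That range meets the row space of $V$ only in zero, because a combination of the two rows of $V$ that sums to zero and vanishes at $j_*$ is zero. Hence $F$, $W$ and $s$ stay bounded. By (12),

$$\Gamma_{ij,i'j'}/t\to A_{qq'}(GG^\top)_{jj'}/(v_jv_{j'}).\tag{15}$$

**(c)** Here $A_{12}=0$, so the two blocks are uncorrelated by (12), and $T_{12}=(\tilde T_{12})_+$. Since $\tilde T_{12}$ is at most a single centred Gaussian entry, $\pi\le1/2$.

For sharpness, take $J_1=\{j_*,j_0\}$. Let $G$ be the single column with entries $v_j$ on $J_2$, $-1$ at $j_0$ and $0$ at $j_*$. By (15), $\tilde T_{12}/\sqrt t\Rightarrow\sqrt{A_{11}}\,\zeta$, so $\pi\to1/2$.

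**(d)** Take $|I_2|=1$ and one mixed response, so that $A_{12}<0$. Take $J_1=\{1,\dots,p\}$ and two mixed covariates $j_*,j_0$. For $l=1,\dots,p$, let column $l$ of $G$ have entry $v_l$ at $l$ and entries $-v_j/\sqrt p$ on $J_2$. Choose its entry at $j_0$ to make the sum zero, and set all other entries to zero.

In the limit (15), block $(2,1)$ has covariance $A_{22}I_p$. All entries of block $(1,2)$ coincide and have variance $A_{11}$. Every covariance between the two blocks equals $|A_{12}|/\sqrt p$, which is *positive*.

The limiting covariance of block $(2,1)$ is non-singular, so the multiplier in Lemma 3(ii) depends continuously on it. Thus $\sqrt t\,\lambda'_l\Rightarrow(\zeta_l)_-/\sqrt{A_{22}}$, and

$$\frac{T_{12}}{\sqrt t}\Rightarrow\Bigl(\sqrt{A_{11}}\,\zeta'+\frac{|A_{12}|}{\sqrt{pA_{22}}}\sum_{l=1}^p(\zeta_l)_-\Bigr)_+ ,$$

where $\zeta'$ is standard normal and may depend on the $\zeta_l$. The matrix $A$ does not depend on $p$, and the second term grows like $\sqrt p$ by the law of large numbers. Letting first $t\to\infty$ and then $p\to\infty$ gives $\pi\to1$. $\square$

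### 4.4 Two examples and a valid test

**Hard clusters.** Divide 15 responses and 30 covariates into three equal hard groups each. These are the dimensions of the synthetic null experiment of Satoh and Tokuda (2026). Under the design conditions of Theorem 2, the nominal $5\%$ test has limiting size at most

$$0.05\cdot2^{-13}<7\times10^{-6}.$$

This is consistent with the empirical size $0.0000$ that they report.

**Soft clusters.** Over-rejection does not require the extreme designs used in the proof. Let

$$U^\top=V=\frac15\begin{pmatrix}1&0&3&1\\0&1&1&3\end{pmatrix},$$

with any factor design satisfying $\Omega_{11}=\Omega_{22}$. Every anchor has leverage $11/85$. By (14), each of the two single-entry blocks has variance

$$s^2(85+74\kappa)/11\ge159\,s^2/11 .$$

By (13) their correlation is $-\varrho$, where $0<\varrho\le36/814$. By Lemma 3(ii), $T_{12}$ divided by this common standard deviation has the law of $(\sqrt{1-\varrho^2}\,\zeta-\varrho(\zeta_1)_+)_+$. The function $\bar\Phi$ is convex on $[0,\infty)$. At $\alpha=0.05$, Jensen's inequality therefore gives

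$$\pi\ge\bar\Phi\Bigl(\frac{1.645\sqrt{11/159}+\varrho/\sqrt{2\pi}}{\sqrt{1-\varrho^2}}\Bigr)\ge\bar\Phi(0.451)>0.32 .$$

This holds for every admissible start, including when the algorithm is run to convergence.

**Remark 2 (a valid test).** Equation (2) suggests an intersection–union test in the sense of Berger (1982). Assign each variable to the group on which its fitted loading is largest. Reject $\theta_{qr}=0$ only if the ordinary $t$-statistic of $\tilde M_{ij}$ exceeds $z_\alpha$ for every $i$ assigned to $q$ and every $j$ assigned to $r$.

By Theorem 1, all anchors are assigned correctly with probability tending to one. Any one anchor pair has $M^\circ_{ij}=0$, so the limiting size is at most $\alpha$ in every model of Section 2. It equals $\alpha$ when $m=k=1$, because the statistics involving mixed variables diverge to $+\infty$.

## 5 Discussion and conclusion

The least-squares fit places an off-diagonal path only within an interval whose lower end is zero. With soft clusters, the multiplicative updates choose the upper end to first order. They do so by driving one cross-loading on each side to zero faster than $N^{-1/2}$, although separability is never imposed.

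The computed path then behaves as a minimum over anchor pairs, whereas its reported standard error is that of a combination of all variables in the groups. With hard clusters and a factor design, the minimum runs over many noisy entries, and the test is exponentially conservative. With a few anchors of low leverage, the minimum is far more variable than the standard error allows. With general covariates, the constraints on one block can also push another block upwards, which is how the size reaches one.

Several limitations remain. The results are limits at a fixed model with known equal ranks, diagonal $\Theta$ and i.i.d. errors, and they give no finite-sample error bounds. We have not shown that the data-dependent $k$-means initialization used in practice behaves like an admissible start. Remark 1 extends the upper bounds to it whenever it yields a consistent near-minimizer. We have also not analysed stopping at a fixed tolerance. Finally, for $Q\ge3$, parts (b) and (c) of Theorem 1 cover only $O(N)$ sweeps. The transformations used in Appendix A can then disturb the zeros of other blocks, and we make no claim about the limit of the iterates in that case.

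## Appendix A Running the updates to convergence for two groups

**Proposition 2.** *Let $Q=2$. For almost every $Z$, and along the sequence $Z_N\to Z$ of Section 3.4, the iterates converge for all large $N$. Moreover, $\sup_{n\ge n_N}|\xi_\nu(n)-\xi_\nu(n_N)|=o(\epsilon)$ for every null coordinate $\nu$.*

*Proof.* We establish a gradient inequality and then apply the usual finite-length argument (Absil, Mahony and Andrews 2005). Constants may depend on $Z$ and on the start. All $o(\cdot)$ terms are uniform in $n\ge n_N$.

*Classification of coordinates.* Put $\gamma_\nu=\langle H^*-Z,L_\nu\rangle_S$. This is non-negative for null coordinates, since $L_\nu\in\mathcal C$. It is zero for the others, since $\pm L_\nu\in\mathcal C$. By (10),

$$g_\nu(n)=\epsilon\,(\gamma_\nu+o(1)).\tag{16}$$

Call $\nu$ *binding* if $\gamma_\nu>0$.

The cone $\mathcal C$ is polyhedral. For almost every $Z$, therefore, $H^*$ lies in the relative interior of a face $\mathcal F$, and $Z-H^*$ lies in the relative interior of its normal cone. A null coordinate is then binding exactly when $L_\nu\notin\mathcal F$. Equivalently, $L_\nu$ is non-zero at some block entry at which $H^*$ vanishes. There are two kinds of block.

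- If $T_{qr}=0$, then (2), (10) and (11) show that each null coordinate of the block, divided by $\epsilon$, converges. The binding coordinates are exactly those with limit zero. They include $\theta_{qr}$, some $a_{ir}$ and some $b_{qj}$.
- If $T_{qr}>0$, no coordinate of the block is binding. The minimum in (1) is almost surely attained at a single pair $(i_0,j_0)$. Indeed, $H^*$ is the projection of $Z$ onto the span of $\mathcal F$, and on that span no row difference or column difference of the block vanishes identically. Call $a_{i_0r}$ and $b_{qj_0}$ *pinned*. By (2) and (10), the other $a_{ir}$ and $b_{qj}$ are at least $c\epsilon$. By (8) and (11), also $\theta_{qr}(n_N)\ge2c\epsilon$, after decreasing $c$ if necessary.

Call a coordinate *free* if it is neither binding nor pinned.

*Slices.* A *slice* is the affine set of normalized parameters, without sign constraints, whose binding coordinates are zero and whose pinned coordinates take prescribed values of size $O(\epsilon)$. In each block a slice fixes some $a_{ir}$ and some $b_{qj}$. By (2) and Lemma 1(i), $L$ is injective on its directions. Hence $f$ is uniformly strongly convex on each slice within a fixed small ball about $\xi^\circ$. Its minimizer there is $\xi^\circ+O(\epsilon)$.

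We claim that the minimum value $f^\dagger$ is the same on all slices. For a block with $T_{qr}>0$, let $E$ be the matrix unit in position $(q,r)$. Apply

$$(X_1,\Theta,X_2)\mapsto\bigl(X_1(I+xE),\ (I-xE)\Theta(I-yE),\ (I+yE)X_2\bigr)$$

and normalize. This preserves $M$. It only rescales the coordinates of block $(r,q)$, which is the sole other block, so binding zeros are preserved.

At $\xi^\circ$, the derivative of the pinned coordinates with respect to the parameters $(x,y)$ of all such blocks is diagonal and non-singular. By the inverse function theorem, parameters of size $O(\epsilon)$ carry the minimizer on one slice to a point of any other slice. This proves the claim.

*Gradient inequality.* Let $\beta_n=o(\epsilon)$ be the sum of the binding coordinates of $\xi(n)$. Obtain $\xi'$ by setting them to zero and restoring the normalization through non-null coordinates. By (16),

$$0\le f_n-f(\xi')\le C\epsilon\beta_n .$$

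Strong convexity on the slice through $\xi'$ gives

$$0\le f(\xi')-f^\dagger\le C\Bigl(\beta_n^2+\sum_{\nu\text{ free}}g_\nu(n)^2\Bigr).$$

With (16), it follows that

$$0\le f_n-f^\dagger\le C\Bigl(\epsilon\beta_n+\sum_{\nu\text{ free}}g_\nu(n)^2\Bigr)=o(\epsilon^2).\tag{17}$$

Suppose that $\theta_{qr}(n)\ge c\epsilon$ in every block with $T_{qr}>0$. Then all free coordinates are at least a constant multiple of $\epsilon$. By (5), (16) and (17),

$$\delta_n\ge c'\Bigl(\epsilon^2\beta_n+\epsilon\sum_{\nu\text{ free}}g_\nu(n)^2\Bigr)\ge c''\epsilon\,(f_n-f^\dagger),$$

and consequently

$$\sqrt{\delta_n}\le C\epsilon^{-1/2}\Bigl(\sqrt{f_n-f^\dagger}-\sqrt{f_{n+1}-f^\dagger}\Bigr).$$

*Finite length.* Sum this inequality from $n_N$ for as long as the condition on the paths holds. By (17), the sum of the $\sqrt{\delta_n}$ is $o(\sqrt\epsilon)$. By (5), one sweep moves coordinate $\nu$ by at most $C\sqrt{\xi_\nu(n)\delta_n}$. Null coordinates are $O(\epsilon)$, so their total movement is $o(\epsilon)$.

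The paths concerned start at $2c\epsilon$ or more, so for large $N$ the condition never fails. The bound therefore holds for all $n\ge n_N$. The whole trajectory has finite length and converges. $\square$
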